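\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{hyperref}

\spnewtheorem{open}{Open Problem}{\bfseries}{\itshape}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Revision Hierarchy for Specifications in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Revision Hierarchy for Specifications}
\institute{}
\maketitle

\begin{abstract}
Reachability, safety, limit-average and LTL specifications admit no PAC-MDP algorithms, yet all of them can be learned in the limit. We show that these two facts conceal a strict hierarchy. We count the number of times a learner has to revise its output before it settles on an $\eps$-optimal policy, given a simulator with resets and no limit on the number of samples. The expected number of revisions can be bounded independently of the transition probabilities. For fixed $\eps\in(0,1)$, a large number $n$ of states and $m\geq 2$ actions, the best bound is $O(1)$ for reachability, $\Theta(n\log m)$ for safety, $\Theta(n^2\log m)$ for limit-average rewards in $[0,1]$, and $\Theta(n^2m)$ for LTL. Every fixed $\omega$-regular specification falls into the first, second or fourth case, according to its position in the Manna--Pnueli hierarchy. The lower bounds apply to randomized learners that output arbitrary policies and may fail with any fixed probability below one. The upper bounds are attained by randomized learners that succeed almost surely. As a consequence, we obtain lower bounds on the size, or the loss in precision, of sampling-based reductions whose precision does not depend on the transition probabilities. These hold even if the reduction uses resets and unboundedly many samples per step.
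\end{abstract}

\section{Introduction}
\label{sec:intro}

A reinforcement learning (RL) algorithm interacts with a Markov Decision Process (MDP) whose transition probabilities it does not know, and along the way it proposes policies for a given specification. Two kinds of guarantees are common. A PAC-MDP algorithm proposes a policy that is not $\eps$-optimal in only a bounded number of iterations, with high probability, and the bound does not depend on the transition probabilities. An algorithm that converges in the limit only promises that its proposals become good eventually.

Alur, Bansal, Bastani and Jothimurugan~\cite{alur} showed that the first guarantee is unattainable for safety specifications, and observed that the same holds for reachability and for limit-average rewards. Yang, Littman and Carbin~\cite{yang} proved it unattainable for every formula of Linear Temporal Logic (LTL) that is not decided within a fixed horizon. On the other hand, Le et al.~\cite{le} showed that the second guarantee is attainable for all of these specifications. By both standards, then, reachability, safety, limit-average rewards and full LTL are equally hard.

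The counterexample in~\cite{alur} rests on a transition so rare that the learner does not see it for a very long time. The learner is wrong in many iterations, but it can be wrong with the same policy throughout, and one correction repairs the error. This suggests counting \emph{revisions}, that is, the iterations in which the output changes. Revisions are the relevant cost when each new controller has to be validated and deployed. Can the impossibility result be strengthened so as to force arbitrarily many revisions on MDPs of a given size? If not, how many can be forced?

In this paper, we answer both questions. For every $\omega$-regular specification and every $\eps>0$, there is a learner that almost surely settles on an $\eps$-optimal policy after at most $2n^2m$ revisions in expectation, where $n$ and $m$ are the numbers of states and actions. The number that can be forced is of a different order for each of the four kinds of specifications (Table~\ref{tab:main}). In particular, safety is harder than reachability. Also, the formula $\Box\Diamond b$ is exponentially harder than limit-average rewards in its dependence on the number of actions, although it can be translated to them~\cite{le}.

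\begin{table}[t]
\centering
\caption{Optimal expected number of revisions in the worst case, for fixed $\eps\in(0,1)$, large $n$ and $m\geq2$. Constants may depend on $\eps$, on the language and on the permitted failure probability.}
\label{tab:main}
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
Specification & Examples & Revisions\\
\midrule
Guarantee & $\Diamond b$ & $O(1)$\\
Persistence but not guarantee & $\Box b$, $\Diamond\Box b$ & $\Theta(n\log m)$\\
Limit-average rewards in $[0,1]$ & & $\Theta(n^2\log m)$\\
$\omega$-regular but not persistence & $\Box\Diamond b$ & $\Theta(n^2m)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:rev} defines revisions and states the main theorem. Section~\ref{sec:lower} constructs the hard examples. Section~\ref{sec:upper} gives learning algorithms which show that these examples are optimal up to constant factors. In Section~\ref{sec:red}, we combine the two sides to obtain lower bounds for the sampling-based reductions of~\cite{alur}.

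\subsection*{Related Work}

The closest results are the impossibility theorems of~\cite{alur,yang} and the convergent algorithms of Le et al.~\cite{le} and, for reachability, of Palasamudram et al.~\cite{pala}. PAC guarantees are available given extra information, such as the graph of the MDP~\cite{fu}, its least positive probability~\cite{ashok}, or a recurrence time~\cite{perez}. To our knowledge, these works do not bound the number of revisions independently of the transition probabilities. Policy switches have been counted for finite-horizon rewards~\cite{bai,qiao}. There, switches are needed in order to explore efficiently, whereas our lower bounds hold for learners that may take as long as they like.

Counting mind changes is a classical idea in inductive inference~\cite{case}, with a known connection to topology~\cite{luo}. We borrow three techniques. Kelly and Mayo-Wilson~\cite{kelly} force a statistical method to retract its conclusion repeatedly by means of ever smaller perturbations, and Lemma~\ref{lem:depth} adapts their argument to policies. Picking a random surviving candidate against an oblivious adversary (Lemma~\ref{lem:order}) is standard in online learning; see, e.g., \cite{maass}. The continuity of values under small relative changes in the probabilities (Lemma~\ref{lem:transfer}) is known from the work of Solan~\cite{solan} and Chatterjee~\cite{chatterjee}. Our contributions are the hard examples, the matching algorithms, and the resulting classification.

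\section{Preliminaries}
\label{sec:prelim}

\paragraph{Markov Decision Process.}
We follow the setting of~\cite{alur}. An MDP $\M=(S,A,s_0,P,L)$ has finite sets of states and actions, an initial state, a transition function $P:S\times A\times S\to[0,1]$, and a labeling $L$ of states by sets of propositions. We write $n=|S|$ and $m=|A|$, and assume $m\geq2$. A policy maps finite runs to distributions over actions. By a \emph{positional} policy we always mean a deterministic one that depends only on the current state. Two transition functions are \emph{$\delta$-close} if corresponding entries differ by at most $\delta$.

\paragraph{Specifications.}
A specification $\phi$ assigns a value to each policy. For a language $\Lang$ of infinite label sequences, the value is the probability of producing a sequence in $\Lang$. For a limit-average reward function $R:S\times A\times S\to[0,1]$, it is the lower limit, as $t\to\infty$, of the expected average reward of the first $t$ steps. A policy is \emph{$\eps$-optimal} if its value is within $\eps$ of the supremum over all policies.

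An $\omega$-regular language is one recognized by a deterministic parity automaton, or equivalently by a deterministic Muller automaton. Every LTL formula defines such a language. We use the following subclasses~\cite{manna}.
\begin{itemize}
\item A \emph{persistence} language has a deterministic automaton that accepts iff its run eventually stays in a set $F$ of states (a co-B\"uchi automaton). Safety specifications such as $\Box b$ have such an automaton with two states.
\item A \emph{guarantee} language has such an automaton in which $F$ consists of one absorbing state. Reachability specifications such as $\Diamond b$ are of this kind.
\item A language is \emph{finitary} if membership depends only on a prefix of some fixed length. By K\"onig's lemma, this is the case when both the language and its complement are guarantee languages.
\end{itemize}

\paragraph{Simulator.}
A learner is given an \emph{instance} $(S,A,s_0,L,\phi)$, but not $P$. In iteration $t$, it either resets a simulator of $\M$ to $s_0$, or chooses an action and observes the next state. It then outputs a policy $\pi_t$. The learner may be randomized, and its actions need not follow the policies that it outputs.

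\paragraph{Standard Facts.}
We use the following published results.
\begin{description}
\item[(F1)] Finite MDPs have optimal positional policies for reachability and parity objectives~\cite{baier,cjh} and for limit-average rewards~\cite{puterman}.
\item[(F2)] In a finite MDP, under any policy, the following holds almost surely: if a state-action pair is used infinitely often, then each of its successors with positive probability is visited infinitely often~\cite{baier}.
\item[(F3)] (Markov chain tree theorem~\cite{leighton,anantharam}.) For a Markov chain with $H$ states and transition matrix $T$, each entry of $\lim_{t}\frac1t\sum_{i<t}T^i$ is a quotient of two polynomials in the positive entries of $T$. These polynomials have nonnegative coefficients and degree at most $H$, and they depend only on the graph of the chain.
\item[(F4)] (Landweber~\cite{landweber}.) In a deterministic Muller automaton, call the set of states on a reachable nonempty closed walk a \emph{loop}. The language is a persistence language iff no accepting loop contains a rejecting loop.
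\end{description}

\section{Revisions}
\label{sec:rev}

A \emph{revision} is an index $t$ with $\pi_{t+1}\neq\pi_t$.

\begin{definition}
Let $\eps\in(0,1)$ and $p\in[0,1)$. A learner is $(\eps,p)$-correct for an instance if, for every $P$, with probability at least $1-p$, all but finitely many of its outputs are $\eps$-optimal. Its cost is the supremum, over all $P$, of its expected number of revisions. The $(\eps,p)$-cost of an instance is the infimum of the costs of the $(\eps,p)$-correct learners.
\end{definition}

For a class $\C$ of specifications, let $\Rev_{\C}(n,m)$ be the supremum of the $(\eps,p)$-costs of the instances with $\phi\in\C$, at most $n$ states, and $m$ actions. We leave $\eps$ and $p$ implicit, and we write $\Rev_{\Lang}$ when $\C=\{\Lang\}$.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$, $p\in[0,1)$ and an $\omega$-regular language $\Lang$. For all sufficiently large $n$ and all $m\geq2$,
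\[
\Rev_{\Lang}(n,m)=
\begin{cases}
O(1) & \text{if $\Lang$ is a guarantee language,}\\
\Theta(n\log m) & \text{if $\Lang$ is persistence but not guarantee,}\\
\Theta(n^2m) & \text{otherwise.}
\end{cases}
\]
For the class $\C$ of limit-average rewards in $[0,1]$, $\Rev_{\C}(n,m)=\Theta(n^2\log m)$. The constants and the threshold for $n$ depend only on $\eps$, $p$ and $\Lang$.
\end{theorem}

The lower bounds are Theorems~\ref{thm:lsafe}--\ref{thm:lbuchi}. The upper bounds, all with $p=0$, are Theorems~\ref{thm:ugen}--\ref{thm:uavg}.

One can also ask, in the style of PAC-MDP, that with probability $1-p$ the learner make at most $K$ revisions and end with an $\eps$-optimal policy. Our lower bounds apply to such a $K$, since freezing the output after $K$ revisions gives an $(\eps,p)$-correct learner of cost at most $K$. Conversely, by Markov's inequality, an $(\eps,0)$-correct learner of cost $K'$ meets this requirement with $K=K'/p$. So for fixed $p>0$, Theorem~\ref{thm:main} holds for this variant as well.

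\section{Lower Bounds}
\label{sec:lower}

Throughout this section, we fix $\eps$ and $p$ and let
\[
d=\Big\lceil\log_2\frac{4}{(1-\eps)(1-p)}\Big\rceil,\qquad c=2^d,\qquad \beta=\lfloor\log_2m\rfloor .
\]
We also fix a surjection $\mathrm{code}:A\to\{0,1\}^{\beta}$. No computability assumption is made about the learner.

\subsection{Forcing Revisions}

Our examples wait until the learner has committed to a policy, and then change the MDP by so little that the samples drawn so far are unlikely to be affected.

\begin{definition}
Fix an instance. Every transition function has depth at least $0$. A transition function $P$ has depth at least $k+1$ if, for every $\delta>0$, there are transition functions $P^1,\ldots,P^c$, each $\delta$-close to $P$ and of depth at least $k$, such that no policy is $\eps$-optimal for more than $2/(1-\eps)$ of them.
\end{definition}

We call the passage from $P$ to one of $P^1,\ldots,P^c$ a \emph{move}, and we call the $P^j$ its \emph{outcomes}.

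\begin{lemma}\label{lem:depth}
If some transition function has depth at least $k$, then the $(\eps,p)$-cost of the instance is at least $(1-p)k/2$.
\end{lemma}

\begin{proof}
Fix an $(\eps,p)$-correct learner and $\xi>0$. We construct $P_0,\ldots,P_k$, where $P_i$ has depth at least $k-i$, and times $1=t_0<\cdots<t_k$. Let $O_i$ denote the set of $\eps$-optimal policies for $P_i$. Take $P_0$ from the hypothesis.

Suppose $P_i$ and $t_i$ are given. Executions of the learner on two $\delta$-close transition functions can be coupled so that their first $t_i$ iterations differ with probability at most $n\delta t_i$. Take $\delta=\xi/(nt_i)$ and consider the $c$ outcomes of a move from $P_i$. By averaging, one of them, which we call $P_{i+1}$, satisfies
\[
\Pr\nolimits_{P_i}[\pi_{t_i}\in O_{i+1}]\leq\frac{2}{(1-\eps)c}\leq\frac{1-p}{2}.
\]
By correctness and Fatou's lemma, there is a $t_{i+1}>t_i$ with
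\[
\Pr\nolimits_{P_{i+1}}[\pi_{t_{i+1}}\in O_{i+1}]\geq1-p-\xi .
\]
For every $i$, the laws of the first $t_i$ iterations under $P_i$ and under $P_k$ are within $k\xi$ in total variation. Hence, for every $i<k$,
\[
\Pr\nolimits_{P_k}[\pi_{t_i}\neq\pi_{t_{i+1}}]\geq\frac{1-p}{2}-(2k+1)\xi .
\]
These $k$ events imply revisions in disjoint time intervals. Sum over $i$ and let $\xi$ tend to $0$.\qed
\end{proof}

All our moves are built from one operation. To \emph{add a transition} from a pair $(s,a)$ to a state $s'$ with weight $\delta\in(0,1)$, we multiply $P(s,a,\cdot)$ by $1-\delta$ and then increase $P(s,a,s')$ by $\delta$. To add a transition from a state, we do this for each of its actions. No existing transition disappears. In every move below, the weights can be taken arbitrarily small.

\subsection{Safety}

We want examples for every language outside a given class, so we first extract suitable words from the language.

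\begin{lemma}\label{lem:words}
Let $\Lang$ be $\omega$-regular.
\begin{enumerate}
\item If $\Lang$ is not a guarantee language, then there are nonempty finite words $u,v,z_1,z_2$ with $uv^\omega\in\Lang$ and $uv^jz_1z_2^\omega\notin\Lang$ for all $j\geq0$.
\item If $\Lang$ is not a persistence language, then there are nonempty finite words $u,v,w$ such that $u$, followed by an infinite sequence of copies of $v$ and $w$, is in $\Lang$ iff $w$ is used infinitely often.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a deterministic Muller automaton for $\Lang$. Call a state universal if every word is accepted from it. If all accepting runs visit a universal state, then merging the universal states shows that $\Lang$ is a guarantee language. Otherwise, some accepting loop contains a state $q$ that is not universal. Let $u$ lead to $q$, let $v$ label a closed walk from $q$ that visits exactly this loop, and let $z_1z_2^\omega$ be an ultimately periodic word rejected from $q$. This proves the first claim.

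For the second claim, (F4) gives a rejecting loop inside an accepting loop. Let $u$ lead to a state $q$ of the smaller loop. Let $v$ and $w$ label closed walks from $q$ that visit exactly the smaller and the larger loop, respectively. In both claims, $u$ can be made nonempty by appending $v$.\qed
\end{proof}

For a nonempty word $v$, a \emph{$v$-block} is a path of $|v|$ states whose labels spell $v$, along which every action moves deterministically. Transitions into a block enter its first state, and transitions out of it leave from its last state. When we speak of an action taken at a block, we mean the action taken at its last state.

\paragraph{Keys.}
Consider distinguished states $s_1,\ldots,s_r$. Order the $r\beta$ \emph{positions} $(i,l)$, where $1\leq i\leq r$ and $1\leq l\leq\beta$, in any way. A \emph{key} $\kappa$ assigns bits to an initial segment of the positions. A pair $(s_i,a)$ \emph{violates} $\kappa$ if $\mathrm{code}(a)_l\neq\kappa(i,l)$ for some assigned position $(i,l)$. Every $s_i$ has an action that violates neither $\kappa$ nor any of its prefixes.

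Given $P$, a key $\kappa$ with at least $d$ unassigned positions, and a state $\bot$, a \emph{key move towards $\bot$} has the following outcomes. Let $\kappa^1,\ldots,\kappa^c$ be the extensions of $\kappa$ by $d$ bits. Then $P^j$ is obtained from $P$ by adding a transition to $\bot$ from every pair that violates $\kappa^j$, and $\kappa^j$ becomes the current key. The next lemma shows that memory and randomization do not help a policy to cope with several outcomes at once.

\begin{lemma}\label{lem:key}
Suppose that under $P$ and any policy, almost every run that avoids $\bot$ visits each of $s_1,\ldots,s_r$ infinitely often. Then for every policy $\pi$,
\[
\sum_{j=1}^{c}\Pr\nolimits^{\pi}_{P^j}[\text{the run avoids }\bot]\leq1 .
\]
\end{lemma}

\begin{proof}
A finite run that avoids $\bot$ is at most as likely under $P^j$ as under $P$. Therefore the inequality
\begin{equation}\label{eq:dom}
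\Pr\nolimits^{\pi}_{P^j}[E\text{ and the run avoids }\bot]\leq\Pr\nolimits^{\pi}_{P}[E]
\end{equation}
holds for all cylinders $E$, and by the monotone class theorem for all measurable $E$.

Let $E_j$ be the set of runs that visit every $s_i$ infinitely often and use pairs violating $\kappa^j$ only finitely often. Under $P^j$, almost every run that avoids $\bot$ lies in $E_j$: the first condition follows from the hypothesis and~\eqref{eq:dom}, and the second from (F2). So the $j$-th term of the sum is at most $\Pr^\pi_P[E_j]$.

Two different extensions disagree at some position $(i,l)$, and then every action at $s_i$ violates one of them. Hence the sets $E_j$ are pairwise disjoint.\qed
\end{proof}

\begin{theorem}\label{thm:lsafe}
If $\Lang$ is $\omega$-regular and not a guarantee language, then $\Rev_{\Lang}(n,m)=\Omega(n\log m)$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
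Take words from Lemma~\ref{lem:words}(1). The MDP starts with a $u$-block, which leads into a ring of $r$ many $v$-blocks. Initially, every action moves to the next block of the ring. There is also a $z_1$-block, which leads to a $z_2$-block that loops to itself. Let $s_1,\ldots,s_r$ be the last states of the ring blocks, and let $\bot$ be the first state of the $z_1$-block. We can take $r=\Omega(n)$.

Starting from the empty key, we make $\lfloor r\beta/d\rfloor$ key moves towards $\bot$. At every stage, the value of a policy is its probability of avoiding $\bot$. The optimal value is $1$, because pairs that do not violate the current key have never been modified. So an $\eps$-optimal policy avoids $\bot$ with probability at least $1-\eps$. By Lemma~\ref{lem:key}, no policy does this in more than $1/(1-\eps)$ outcomes of a move. Thus the initial transition function has depth at least $\lfloor r\beta/d\rfloor$, and Lemma~\ref{lem:depth} applies.\qed
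\end{proof}

\subsection{Limit-Average Rewards}

\begin{theorem}\label{thm:lavg}
For the class $\C$ of limit-average rewards with values in $\{0,1\}$, $\Rev_{\C}(n,m)=\Omega(n^2\log m)$ for all sufficiently large $n$.
\end{theorem}

The idea is to use the same ring many times. Once a key is exhausted, we open a slow exit from the trap $\bot$. This alone does not make the spoiled actions useful again, since the time spent in the trap ruins the average reward. We therefore also connect a new rewarding state with a still slower exit, in comparison with which that time is negligible.

\begin{proof}
Let $r=\lfloor(n-1)/3\rfloor$. The states are $s_0,\ldots,s_r$, together with $y_j$ and $\bot_j$ for $1\leq j\leq r$. A step taken from some $y_j$ has reward $1$, and all other steps have reward $0$. Initially, all actions follow the ring $s_0\to s_1\to\cdots\to s_r\to s_0$, and each $y_j$ and $\bot_j$ is absorbing.

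There are $r$ phases. Phase $j$ begins with the following preparation.
\begin{enumerate}
\item If $j>1$, add a transition from $\bot_{j-1}$ to $s_0$.
\item Add a transition from $s_0$ to $y_j$.
\item Add a transition from $y_j$ to $s_0$, with a weight $\delta$ chosen below.
\end{enumerate}
The reachable states are now among the ring states, $y_1,\ldots,y_j$ and $\bot_1,\ldots,\bot_{j-1}$. Every action at a ring state advances along the ring with positive probability. Every action at one of the other listed states leads to $s_0$ with positive probability. So under any positional policy, the expected time $H$ to get from $s_0$ to $y_j$ is finite, and it does not depend on $\delta$. The long-run fraction of time spent in $y_j$ is $1/(1+\delta H)$. We take $\delta$ small enough that each of the finitely many positional policies has value at least $(1+\eps)/2$.

The phase continues with $\lfloor r\beta/d\rfloor$ key moves towards $\bot_j$, starting from the empty key. We regard the preparation as part of the first of these moves, and apply Lemma~\ref{lem:key} to the prepared transition function. The hypothesis of that lemma holds throughout the phase, by (F2) and the transitions just described.

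A positional policy that does not violate the current key uses only pairs that are unchanged since the preparation. Hence the optimal value stays at least $(1+\eps)/2$, and an $\eps$-optimal policy has value at least $(1-\eps)/2$. During the phase, $\bot_j$ is absorbing and gives no reward, so the value of any policy is at most its probability of avoiding $\bot_j$. By Lemma~\ref{lem:key}, no policy is $\eps$-optimal in more than $2/(1-\eps)$ outcomes of a move. The initial depth is therefore at least $r\lfloor r\beta/d\rfloor$, and Lemma~\ref{lem:depth} applies.\qed
\end{proof}

\subsection{Temporal Logic Specifications}

\begin{theorem}\label{thm:lbuchi}
If $\Lang$ is $\omega$-regular and not a persistence language, then $\Rev_{\Lang}(n,m)=\Omega(n^2m)$ for all sufficiently large $n$.
\end{theorem}

For $\Box\Diamond b$, one rare transition can raise the optimal value from $0$ to $1$, and a rarer one can lower it to $0$ again. We build a gadget in which a constant fraction of all possible transitions have such an effect, one after another.

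\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,scale=0.92,
  blk/.style={circle,draw,minimum size=8mm,inner sep=0pt}]
\node[draw,rounded corners,minimum height=12mm] (ring) at (0,0) {ring $s_1,\ldots,s_r$};
\node[blk] (h) at (3.5,0) {$h_j$};
\node[blk,double] (y) at (5.5,0) {$y_j$};
\node[blk] (sink) at (7.6,0) {$\bot$};
\node[blk] (trap) at (-3.4,0) {$\bot_j$};
\draw[->,dashed] (ring) to[bend left=14] node[above]{on} (h);
\draw[->] (h) to[bend left=14] node[above]{$a_0$} (ring);
\draw[->] (h) -- node[above]{$\neq a_0$} (y);
\draw[->] (y) to[bend left=38] (ring);
\draw[->,dashed] (y) -- node[above]{close} (sink);
\draw[->,dashed] (ring) to[bend right=14] node[above]{off} (trap);
\draw[->,dashed] (trap) to[bend right=14] node[below]{close} (ring);
\path[->] (trap) edge[loop above] (trap);
\path[->] (sink) edge[loop above] (sink);
\end{tikzpicture}
\caption{Level $j$ of the gadget. Dashed transitions are added by moves. The double circle is a $w$-block, and all other blocks are $v$-blocks.}
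\label{fig:gadget}
\end{figure}

\begin{proof}
Take words from Lemma~\ref{lem:words}(2) and fix an action $a_0$. The gadget (Figure~\ref{fig:gadget}) has a ring of $v$-blocks $s_1,\ldots,s_r$, which is entered at $s_1$, and a $v$-block $\bot$ that loops to itself. Initially, every action at a ring block moves to the next ring block. For each \emph{level} $j\in\{1,\ldots,r\}$, there are three more blocks:
\begin{itemize}
\item a $v$-block $h_j$, at which $a_0$ leads to $s_1$ and all other actions lead to $y_j$;
\item a $w$-block $y_j$, which leads to $s_1$;
\item a $v$-block $\bot_j$, which loops to itself.
\end{itemize}
We process the levels in order. Within level $j$, we go through the $r(m-1)$ pairs $(s_i,a)$ with $a\neq a_0$. For each pair, we first \emph{switch on} by adding a transition from the pair to $h_j$, and then \emph{switch off} by adding a transition from it to $\bot_j$. Together with the last switch-off of the level, we \emph{close} the level by adding transitions from $\bot_j$ to $s_1$ and from $y_j$ to $\bot$. In total, the gadget can be switched on $r^2(m-1)$ times.

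Suppose the gadget has just been switched on, at level $j$ and pair $(s_i,a)$. Play $a$ at $s_i$ and at $h_j$, and play $a_0$ everywhere else. The blocks reachable from $s_1$ are then the ring, $h_1,\ldots,h_j$, $y_j$, and $\bot_1,\ldots,\bot_{j-1}$. Each of them can return to $s_1$. Hence $y_j$ is visited infinitely often almost surely.

Suppose instead that the gadget is in its initial condition or has just been switched off. We claim that under any policy, almost surely, every $y_j$ is visited finitely often. For a closed level this follows from (F2), as $y_j$ has a transition to $\bot$. For a level that has not been started, $y_j$ is unreachable. For a level in progress, infinitely many visits to $y_j$ require infinitely many uses of a pair with a transition to $h_j$. Every such pair also has a transition to $\bot_j$, which cannot be left, so (F2) applies again.

The full MDP starts with a $u$-block, followed by a binary tree of $v$-blocks of depth $d$ in which the first bit of the code of the action selects the child. The $c$ leaves lead to $c$ disjoint copies of the gadget. We can take $r=\Omega(n)$. A move switches off the copy that is on, if there is one, and its $j$-th outcome then switches on copy $j$.

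In this outcome the optimal value is $1$, and the value of a policy is at most its probability of entering copy $j$. The probabilities of entering the copies sum to $1$ and are the same in all outcomes, since the tree is never modified. So no policy is $\eps$-optimal in more than $1/(1-\eps)$ outcomes. Whichever outcomes are chosen, $r^2(m-1)$ moves are possible, and Lemma~\ref{lem:depth} applies.\qed
\end{proof}

\subsection{Reachability}

For guarantee languages, the cost is bounded in $n$ and $m$, but it grows as $\eps$ decreases.

\begin{theorem}\label{thm:lreach}
Let $\Lang$ be a guarantee language that is not finitary. There is a constant $C$, depending only on $\Lang$ and $p$, such that $\Rev_{\Lang}(n,m)\geq(1-p)/(8\eps)$ whenever $\eps\leq1/2$ and $n\geq C/\eps$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:words}(1), applied to the complement, gives words with $uv^\omega\notin\Lang$ and $uv^jz_1z_2^\omega\in\Lang$ for all $j$. Let $k=\lfloor1/(2\eps)\rfloor\geq1/(4\eps)$. After a $u$-block, the actions select a leaf $(i,j)$ of a binary tree of $v$-blocks, where $1\leq i\leq k$ and $1\leq j\leq c$. This leaf leads with probability $2i\eps$ to its own looping $v$-block $h_{i,j}$, and otherwise to a common looping $v$-block. There is also a $z_1$-block that leads to a looping $z_2$-block. Since $c\leq16/(1-p)$, we use $O(1/\eps)$ states.

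The $j$-th outcome of move $i$ adds a transition from $h_{i,j}$ to the $z_1$-block. The optimal value becomes $2i\eps$. A policy that selects leaf $(i,j)$ with probability $q$ has value at most $2i\eps-2\eps(1-q)$, so it is $\eps$-optimal only if $q\geq1/2$. This holds for at most two values of $j$. The initial depth is thus at least $k$, and Lemma~\ref{lem:depth} applies.\qed
\end{proof}

\section{Learning Algorithms}
\label{sec:upper}

We now show that the examples above are optimal. The first step is to prove that a patient learner faces no other difficulty than the one they exploit, namely the late arrival of very rare transitions.

\subsection{Chains of Models}

For a language, fix a deterministic parity automaton with state set $U$. For persistence and guarantee languages, we take it to have the form given in Section~\ref{sec:prelim}. For rewards, let $U$ be a singleton. We work in the usual product of the MDP and the automaton, with state set $X=S\times U$ of size $N$. In this section, positional policies are maps $X\to A$. Choose a rational $\eta\in(0,1)$ with
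\begin{equation}\label{eq:eta}
n^2m\,\eta\leq\frac{\eps}{8}\qquad\text{and}\qquad
\Big(\frac{1+\eta}{1-\eta}\Big)^{N(N+1)+1}\leq1+\frac{\eps}{4}.
\end{equation}

A \emph{model} $Q$ is a transition function on a set of states $\dom(Q)\subseteq S$ that contains $s_0$. Transitions from $\dom(Q)$ to other states have probability $0$. The support $\supp(Q)$ is the set of triples with positive probability, $\mu(Q)$ is the least positive probability, and $J^*(Q)$ is the optimal value. Let
\[
D(Q)=N\mu(Q)^{-N}\qquad\text{and}\qquad\rho(Q)=\frac{\eta}{2nD(Q)} .
\]
Consider a Markov chain with at most $N$ states whose positive probabilities are all at least $\mu(Q)$. If a set of states is reachable from every state, then it is hit within any $N$ consecutive steps with probability at least $\mu(Q)^N$. Its expected hitting time is therefore at most $D(Q)$.

\begin{definition}
A model $Q'$ extends $Q$ if $\supp(Q)\subseteq\supp(Q')$ and the two differ by at most $\rho(Q)$ on every triple in $\dom(Q)\times A\times S$. A chain is a sequence of models $Q_1,\ldots,Q_k$ in which each model extends the previous one and has a strictly larger support.
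\end{definition}

Every chain has length at most $n^2m$.

A \emph{stopping rule} is a map $\tau:X\to A\cup\{\mathtt{stop}\}$. A \emph{two-stage policy} consists of a stopping rule $\tau$ and a positional policy $\sigma_x$ for each $x\in X$. It follows $\tau$ until it first meets a state $x$ with $\tau(x)=\mathtt{stop}$, and it follows $\sigma_x$ from then on. Positional policies are the special case that never stops.

\begin{lemma}\label{lem:transfer}
If $Q'$ extends $Q$ and has the same support, then every two-stage policy that is $\eps/2$-optimal for $Q$ is $\eps$-optimal for $Q'$.
\end{lemma}

\begin{proof}
Since $\rho(Q)\leq\eta\mu(Q)$, each positive entry of $Q'$ is the corresponding entry of $Q$ times a factor in $[1-\eta,1+\eta]$. A two-stage policy induces a Markov chain with at most $N(N+1)$ states, whose graph is the same for both models. Its value is the sum over states of the limiting frequency of the state times a payoff. The payoff is either the indicator of lying in an accepting recurrent class, which depends only on the graph, or the expected one-step reward.

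By (F3), the value is thus a quotient of polynomials with nonnegative coefficients and degree at most $N(N+1)+1$. By~\eqref{eq:eta}, its values in the two models are within a factor $1+\eps/4$ of each other, and so they differ by at most $\eps/4$. Apply this to the given policy and to an optimal positional policy for $Q'$, which exists by (F1).\qed
\end{proof}

A \emph{responder} is a possibly randomized procedure that reads a chain one model at a time. After reading $Q_i$, it returns a two-stage policy that is $\eps/2$-optimal for $Q_i$. It has \emph{cost at most $K$} if, on every fixed chain, the expected number of changes of its answer is at most $K$. The first answer counts as a change.

\begin{lemma}\label{lem:track}
A responder of cost at most $K$ yields an $(\eps,0)$-correct learner of cost at most $2K$.
\end{lemma}

\begin{proof}
The learner explores in episodes, each consisting of a reset and $n$ uniformly random actions. Almost surely, every action is then sampled infinitely often at every reachable state. We may think of the successors of each pair $(s,a)$ as an i.i.d.\ sequence drawn in advance.

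For $j\geq1$, let $\delta_j=2^{-j}$, and choose increasing integers $\nu_j$ such that $2n^2m\exp(-2\nu_j\delta_j^2)\leq2^{-j-1}$. Round $j$ runs one or more episodes, until every action has been sampled at least $\nu_j$ times at every state seen so far. Let $\hat P_j$ be the model on these states given by the frequencies among the first $\nu_j$ samples of each pair. The supports of these models are nondecreasing in $j$.

Call $j$ \emph{inaccurate} if, for some $(s,a,s')$, the frequency of $s'$ among the first $\nu_j$ successors drawn for $(s,a)$ differs from $P(s,a,s')$ by more than $\delta_j$. By Hoeffding's inequality, the expected number of inaccurate rounds is at most $1/2$.

The learner maintains a chain, which is initially empty. After round $j$, it does the following.
\begin{enumerate}
\item If the chain ends in $\hat P_i$, and $\hat P_j$ differs from $\hat P_i$ by more than $\delta_i+\delta_j$ on some triple in $\dom(\hat P_i)\times A\times S$, then it empties the chain and restarts the responder with fresh randomness.
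\item If $2\delta_j\leq\rho(\hat P_j)$, and the chain is empty or its last model has a smaller support than $\hat P_j$, then it appends $\hat P_j$ and passes it to the responder.
\end{enumerate}
It always outputs the latest answer of the responder, or a fixed policy before the first answer. The sequence it maintains is indeed a chain: if $\hat P_j$ is appended after $\hat P_i$, then they differ by at most $\delta_i+\delta_j\leq2\delta_i\leq\rho(\hat P_i)$.

If step~1 empties the chain, then $i$ or $j$ is inaccurate. Each round takes part in at most one such event as $i$ and at most one as $j$. So the chain is emptied at most once in expectation, and the expected number of chains is at most $2$. The chains do not depend on the randomness of the responder. Conditioning on them shows that the expected number of revisions is at most $2K$.

It remains to prove correctness. Let $P'$ be the restriction of $P$ to the reachable states. Almost surely, the chain is emptied finitely often, the models $\hat P_j$ eventually have the same support as $P'$, and they converge to $P'$. Then $\rho(\hat P_j)$ tends to $\rho(P')>0$, so the first test in step~2 eventually always succeeds. Hence, from some round on, the chain ends in a fixed model $\hat P_i$ with the same support as $P'$. Letting $j\to\infty$ in step~1 shows that $P'$ differs from $\hat P_i$ by at most $\delta_i\leq\rho(\hat P_i)$. By Lemma~\ref{lem:transfer}, the final output is $\eps$-optimal.\qed
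\end{proof}

\begin{theorem}\label{thm:ugen}
For every $\omega$-regular or limit-average specification and every $\eps\in(0,1)$, there is an $(\eps,0)$-correct learner of cost at most $2n^2m$.
\end{theorem}

\begin{proof}
Let the responder return an optimal positional policy for each model, and apply Lemma~\ref{lem:track}.\qed
\end{proof}

This matches Theorem~\ref{thm:lbuchi}. For the remaining classes, the responder has to keep its answer through most of the chain.

\subsection{Reachability and Safety}

We treat the two stages of a policy separately. New rare transitions cannot do much harm to the first stage, whose purpose is to reach a target. For the second stage, we arrange that they can only eliminate candidates.

For $g:X\to[0,1]$ and a stopping rule $\tau$, let $V(Q,g,\tau)$ be the expected value of $g$ at the state where $\tau$ stops in $Q$, with payoff $0$ if it never stops. Let $V^*(Q,g)=\max_\tau V(Q,g,\tau)$. This is a reachability problem in which stopping at $x$ wins with probability $g(x)$. By (F1), history-dependent ways of acting and stopping do no better.

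\begin{lemma}\label{lem:stop}
Suppose that, on reading the model $Q_i$ of a chain, we can produce a function $g_i:X\to[0,1]$ and positional policies $(\sigma_{i,x})_{x\in X}$ such that
\begin{enumerate}
\item[(a)] for every $x\in\dom(Q_i)\times U$, the value of $\sigma_{i,x}$ from $x$ in $Q_i$ is at least $g_i(x)$;
\item[(b)] $J^*(Q_i)\leq V^*(Q_i,g_i)+\eps/4$.
\end{enumerate}
Suppose also that on every chain, $g_i$ changes at most $B$ times, and the expected number of other indices at which $(\sigma_{i,x})_x$ changes is at most $B'$. Then there is a responder of cost at most $9(B+1)/\eps+B'$.
\end{lemma}

\begin{proof}
We first show that for all $g$ and $\tau$,
\begin{equation}\label{eq:lsc}
V(Q_{i+1},g,\tau)\geq V(Q_i,g,\tau)-\eta .
\end{equation}
Make the stopping states absorbing, and couple the two Markov chains induced by $\tau$ until the one for $Q_i$ hits one of its recurrent states. This takes at most $D(Q_i)$ steps in expectation. In each step the two separate with probability at most $n\rho(Q_i)$, so they separate with total probability at most $\eta$. If they do not separate and the one for $Q_i$ stops, then the other stops at the same state. This proves~\eqref{eq:lsc}.

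The responder keeps a stopping rule $\tau$. It replaces $\tau$ by an optimal rule for $(Q_i,g_i)$ if $i=1$, if $g_i\neq g_{i-1}$, or if $V(Q_i,g_i,\tau)<V^*(Q_i,g_i)-\eps/4$. It returns the two-stage policy given by $\tau$ and $(\sigma_{i,x})_x$. By (a), this policy has value at least $V(Q_i,g_i,\tau)$, and so by (b) it is $\eps/2$-optimal for $Q_i$.

Consider a maximal interval of indices on which $g_i$ equals a fixed $g$. If a rule $\tau$ is chosen at index $i$ and replaced at index $j$ of this interval, then by~\eqref{eq:lsc} and~\eqref{eq:eta},
\[
V^*(Q_j,g)>V(Q_j,g,\tau)+\frac\eps4\geq V^*(Q_i,g)-n^2m\,\eta+\frac\eps4\geq V^*(Q_i,g)+\frac\eps8 .
\]
So at most $1+8/\eps\leq9/\eps$ rules are chosen in the interval. There are at most $B+1$ intervals, and all other changes of the answer are counted by $B'$.\qed
\end{proof}

\begin{theorem}\label{thm:ureach}
For every guarantee language, there is an $(\eps,0)$-correct learner of cost at most $18/\eps$.
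\end{theorem}

\begin{proof}
Let every $g_i$ be the indicator of $S\times F$, and let every $\sigma_{i,x}$ be one fixed positional policy. Then Lemma~\ref{lem:stop} applies with $B=B'=0$, and Lemma~\ref{lem:track} completes the proof.\qed
\end{proof}

By Theorem~\ref{thm:lreach}, the dependence on $\eps$ is optimal unless the language is finitary. For the second stage, we use random priorities.

\begin{lemma}\label{lem:order}
Let $Y_1\supseteq\cdots\supseteq Y_k\neq\emptyset$ be fixed subsets of a finite set that is ordered uniformly at random. The first element of $Y_i$ changes at most $\ln|Y_1|$ times in expectation.
\end{lemma}

\begin{proof}
It changes at index $i$ with probability $1-|Y_i|/|Y_{i-1}|$, which is at most $\ln(|Y_{i-1}|/|Y_i|)$. The sum telescopes.\qed
\end{proof}

\begin{theorem}\label{thm:usafe}
For every persistence language, given by a co-B\"uchi automaton with state set $U$, there is an $(\eps,0)$-correct learner of cost at most $2N\ln m+18(2N+1)/\eps$, where $N=n|U|$.
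\end{theorem}

\begin{proof}
Call a subset of $\dom(Q_i)\times F$ \emph{safe in $Q_i$} if each of its states has an action all of whose $Q_i$-successors lie in the subset. Let $W_i$ be the union of the safe sets, which is itself safe. For $x\in W_i$, let $Y_i(x)$ be the set of actions whose successors all lie in $W_i$.

Let $g_i$ be the indicator of $W_i$. Draw one random order on $A$ for the whole chain. Let $\sigma_i$ play the first action of $Y_i(x)$ at each $x\in W_i$ and a fixed action elsewhere, and put $\sigma_{i,x}=\sigma_i$ for all $x$. Condition (a) of Lemma~\ref{lem:stop} holds since $\sigma_i$ never leaves $W_i$. By (F2), under any policy, the states visited infinitely often by an accepted run almost surely form a safe set. Such a run visits $W_i$, which gives (b).

Supports grow along the chain, so $W_{i+1}\cap(\dom(Q_i)\times U)$ is safe in $Q_i$. Hence, if $x\in W_{i+1}$ already belongs to $\dom(Q_i)\times U$, then $x\in W_i$ and $Y_{i+1}(x)\subseteq Y_i(x)$. Each $x$ therefore lies in $W_i$ for an interval of indices, on which the sets $Y_i(x)$ are nonincreasing. Thus we can take $B=2N$ and, by Lemma~\ref{lem:order}, $B'=N\ln m$. Apply Lemmas~\ref{lem:stop} and~\ref{lem:track}.\qed
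\end{proof}

\subsection{Limit-Average Rewards}

\begin{theorem}\label{thm:uavg}
For limit-average rewards in $[0,1]$, there is an $(\eps,0)$-correct learner of cost $O(n^2\log m/\eps+n/\eps^2)$.
\end{theorem}

Here the value of a positional policy can fall and rise again many times along a chain, as it does in the proof of Theorem~\ref{thm:lavg}. So the sets of good policies are not nested. We make them nested by judging a policy, at each starting state, by the \emph{worst} value it has ever had there. This loses almost nothing, provided that the first stage takes us to the right starting state.

\begin{proof}
We have $X=S$. For $x\in\dom(Q_i)$ and a positional policy $\sigma$, let $G_i(x,\sigma)$ be the limit-average reward of $\sigma$ from $x$ in $Q_i$. It is constant on each recurrent class of $\sigma$, and we call this constant the \emph{gain} of the class. Define
\[
\ell_i(x,\sigma)=\min\{G_j(x,\sigma)\mid j\leq i\text{ and }x\in\dom(Q_j)\}.
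\]

\begin{lemma}\label{lem:anchor}
If $C$ is a recurrent class of $\sigma$ in $Q_i$ with gain $\gamma$, then some $x\in C$ satisfies $\ell_i(x,\sigma)\geq\gamma-(i-1)\eta$.
\end{lemma}

\begin{proof}
We use induction on $i$. If $i=1$, any $x\in C$ will do. If some $x\in C$ lies outside $\dom(Q_{i-1})$, then $\ell_i(x,\sigma)=\gamma$. So assume that $C\subseteq\dom(Q_{i-1})$. As $Q_{i-1}$ has a smaller support, $C$ is closed under $\sigma$ in both models.

Let $T$ and $T'$ be the transition matrices of $\sigma$ on $C$ in $Q_{i-1}$ and $Q_i$, and let $R_\sigma$ and $R'_\sigma$ be the corresponding vectors of expected one-step rewards. Write $D=D(Q_{i-1})$ and $\rho=\rho(Q_{i-1})$. Let $\gamma_0$ be the largest gain of a recurrent class of $T$.

Pick one state in each recurrent class of $T$, and let $Z$ be the set of these states. Let $h(x)$ be the expected sum of $R_\sigma-\gamma_0$ along a run of $T$ from $x$, up to but excluding its first visit to $Z$. Then $|h|\leq D$, and $h=0$ on $Z$. We claim that
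\[
R_\sigma+Th-h\leq\gamma_0\quad\text{on }C.
\]
Outside $Z$, this holds with equality. At $z\in Z$, the quantity $R_\sigma(z)-\gamma_0+(Th)(z)$ is the expected sum of $R_\sigma-\gamma_0$ over one excursion from $z$. It equals the mean return time multiplied by $G_{i-1}(z,\sigma)-\gamma_0$, and so it is at most $0$.

Let $\lambda$ be the stationary distribution of $T'$. Since $\lambda T'=\lambda$,
\[
\gamma=\lambda(R'_\sigma+T'h-h)\leq\gamma_0+\|R'_\sigma-R_\sigma\|_\infty+\|(T'-T)h\|_\infty\leq\gamma_0+n\rho(1+D),
\]
and $n\rho(1+D)\leq\eta$. Apply the induction hypothesis to a recurrent class of $T$ with gain $\gamma_0$. It gives an $x\in C$ with $\ell_{i-1}(x,\sigma)\geq\gamma_0-(i-2)\eta\geq\gamma-(i-1)\eta$. Since $G_i(x,\sigma)=\gamma$, the same bound holds for $\ell_i(x,\sigma)$.\qed
\end{proof}

For $x\in\dom(Q_i)$, let $g_i(x)$ be $\max_\sigma\ell_i(x,\sigma)$ rounded down to a multiple of $\eps/8$, and let
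\[
Y_i(x)=\{\sigma\mid\ell_i(x,\sigma)\geq g_i(x)\}.
\]
For other $x$, let $g_i(x)=0$ and let $Y_i(x)$ contain all positional policies. Draw one random order on the $m^n$ positional policies, and let $\sigma_{i,x}$ be the first element of $Y_i(x)$.

Condition (a) of Lemma~\ref{lem:stop} holds because $G_i\geq\ell_i$. For (b), take an optimal positional policy for $Q_i$. In each of its recurrent classes, Lemma~\ref{lem:anchor} and~\eqref{eq:eta} provide a state at which $g_i$ is at least the gain of the class minus $\eps/4$. Follow the policy and stop at these states. A run that enters a recurrent class almost surely visits the chosen state, so this rule has expected payoff at least $J^*(Q_i)-\eps/4$.

Once $x$ is in the domain, both $\ell_i(x,\sigma)$ and $g_i(x)$ are nonincreasing in $i$. So $g_i(x)$ changes at most $1+8/\eps$ times, and we can take $B=9n/\eps$. Whenever $g_i(x)=0$, the set $Y_i(x)$ contains all positional policies. There are at most $8/\eps$ maximal intervals on which $g_i(x)$ is a positive constant, and on each of them the sets $Y_i(x)$ are nonincreasing. By Lemma~\ref{lem:order}, we can take $B'=n\cdot(8/\eps)\cdot n\ln m$. Lemmas~\ref{lem:stop} and~\ref{lem:track} now give the bound.\qed
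\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Our learners are computable when $\eps$ and the rewards are rational, but they are not efficient: the accuracy $\rho(Q)$ can be exponentially small, and the last responder enumerates all positional policies.

\begin{open}
Can the bounds of Theorems~\ref{thm:usafe} and~\ref{thm:uavg} be attained, up to constant factors, by learners that use polynomial time per iteration?
\end{open}

\section{Robust Reductions}
\label{sec:red}

A sampling-based reduction~\cite{alur} turns an instance into another instance, with $\bar n$ states and $\bar m\geq2$ actions, together with a map $f$ from its policies to policies of the original. Neither depends on $P$. For each $P$, it also provides a simulator of an MDP $\bar\M$ for the new instance, which calls the simulator of $\M$ as a black box and resets it whenever $\bar\M$ is reset. We allow one step of $\bar\M$ to use resets and any almost surely finite number of steps of $\M$.

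\begin{definition}
A reduction is $(\eps,\eps')$-robust on an instance if, for every $P$, the map $f$ sends each $\eps'$-optimal policy for $\bar\M$ to an $\eps$-optimal policy for $\M$.
\end{definition}

Unlike in the definition of robustness in~\cite{alur}, the precision $\eps'$ may not depend on $P$. The translations to limit-average rewards from reachability and safety~\cite{alur} and from $\omega$-regular languages~\cite{le} are $(\eps,\eps)$-robust for every $\eps$. The former only double the number of states.

\begin{theorem}\label{thm:red}
Fix $\eps\in(0,1)$, and let $n$ be sufficiently large and $m\geq2$. Let $K$ be $n\log m$, $n^2\log m$ or $n^2m$, according as the source specification is $\Box b$, a limit-average reward in $[0,1]$, or $\Box\Diamond b$. There is a source instance with at most $n$ states and $m$ actions on which every $(\eps,\eps')$-robust reduction, with $\eps'\in(0,1)$, satisfies the following.
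\begin{enumerate}
\item If the target is a reachability specification, then $\eps'=O(1/K)$, whatever the size of $\bar\M$.
\item If the target is a safety specification and $\eps'$ is fixed, then $\bar n\log\bar m=\Omega(K)$.
\item If the target is a limit-average reward in $[0,1]$ and $\eps'$ is fixed, then $\bar n^2\log\bar m=\Omega(K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the instance from Theorem~\ref{thm:lsafe}, \ref{thm:lavg} or~\ref{thm:lbuchi} with $p=0$. Its cost is $\Omega(K)$. Run the $(\eps',0)$-correct learner of Theorem~\ref{thm:ureach}, \ref{thm:usafe} or~\ref{thm:uavg} on the simulator of $\bar\M$. After each call to the simulator of $\M$, output the image under $f$ of its latest policy. There are infinitely many such calls, because that learner resets infinitely often. The result is an $(\eps,0)$-correct learner for the source instance, and it makes no more revisions than the learner for $\bar\M$. Comparing the lower and upper bounds gives the three claims.\qed
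\end{proof}

For example, safety cannot be reduced to reachability with a precision that is independent of both $P$ and the size of the MDP. At fixed precision and with polynomially many actions ($\bar m=m^{O(1)}$), reducing limit-average rewards to safety needs $\Omega(n^2)$ states, and reducing $\Box\Diamond b$ to limit-average rewards needs $\Omega(n\sqrt{m/\log m})$ states. In this regime, the constant overhead of the translation in~\cite{alur} is attainable neither in the reverse direction nor for $\Box\Diamond b$, however the reduction uses the simulator.

\begin{open}
Are the bounds of Theorem~\ref{thm:red} tight for reductions that may use resets and unboundedly many samples per step?
\end{open}

\section{Concluding Remarks}

The non-existence of PAC-MDP algorithms says that a learner may be wrong for an arbitrarily long time. We have determined how many times it can be made to change its answer. For $\omega$-regular and limit-average specifications, the expected number is bounded in terms of the size of the MDP. For fixed precision, it has a different order of growth for reachability, safety, limit-average rewards and LTL.

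The differences come from what a rare transition can do. For reachability, it can only help, up to a small error. For safety, it can spoil an action, but only once. For limit-average rewards, a spoiled action can recover, and Lemma~\ref{lem:anchor} limits the effect to a further factor of $n$. For $\Box\Diamond b$, a constant fraction of all possible transitions can each change the answer. A reduction with uniform precision cannot remove these differences for free, so counting revisions also gives a way to prove lower bounds on reductions without examining how they sample.

\end{document}
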